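# Online Bayesian Persuasion with Unknown Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Bayesian persuasion, a sender meets an adversarial sequence of receivers drawn from $n$ types. The model was introduced to free the sender from knowing the receiver's utility, yet it gives her the utility function of every type. We remove this list. Our sender knows neither the types nor the prior, and observes only the states and her own payoffs. First, we show that the usual benchmark is then unattainable in the worst case. Then, for any fixed number of actions, we obtain average regret $\mathrm{poly}(n,d,1/\varepsilon)\cdot\tilde O(T^{-1/3})$ against the best payoff guaranteed under $\varepsilon$-trembles, where $d$ is the number of states. This needs no assumption on the utilities, and the exponent $1/3$ is optimal among polynomial bounds. If the utilities are slightly perturbed at random, the same algorithm has no regret against the exact optimum. The main tool is a single exploration distribution that works for every arrangement of best-response regions.

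## 1 Introduction

Bayesian persuasion [1] asks how an informed *sender* should disclose information to a self-interested *receiver*. Its solution depends on the receiver's utility, which senders rarely know. Castiglioni, Celli, Marchesi and Gatti [2] therefore let an adversary choose the receiver's type at each round. They obtained average regret $O(T^{-1/5})$ when only actions are observed, and set the longer-term goal of a theory of persuasion based on observations alone.

Their sender still knows the prior and the payoffs of all $n$ types, and uses them to decide where to explore. Without this knowledge, she must learn many best-response regions from anonymous observations whose distribution changes arbitrarily. Different types can also mask one another, so the individual regions may not be identifiable.

**Our model and results** The sender knows only the horizon $T$, the number of states $d$, the number of actions $m$, and an upper bound $n$ on the number of types. She competes with $OPT_\varepsilon$, the best payoff a fixed scheme guarantees when its signal may be sent incorrectly with probability $\varepsilon$. Our main result (Theorem 4) is the regret bound

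$$(nm)^{O(m^3)}\,(d/\varepsilon)^{O(m^2)}\,(\log T/T)^{1/3}.$$

For fixed $m$, it thus suffices that there are few types. The sender need not know what they are. For randomly perturbed utilities we obtain polynomial no-regret against the exact benchmark of [2], at a slower rate in $T$ (Theorem 5). Both results extend to Stackelberg games.

Section 4 shows that dependence on $1/\varepsilon$, dependence on $n$, and an exponent growing with $m$ are all necessary, and that the rate $T^{-1/3}$ is optimal. Sections 5 and 6 present the exploration distribution and the algorithm.

**Related works** With known types, Bernasconi *et al.* [3] obtain the rate $T^{-1/2}$. Balcan *et al.* [4] study known types in security games. Three works are closest to ours.

- Bacchiocchi *et al.* [5] allow an unknown prior and utility, but only one type.
- Bollini *et al.* [6] study Stackelberg games with unknown i.i.d. types. They prove impossibility under action feedback. Their algorithm observes the type, and its regret is exponential in the number of leader actions.
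- Vurankaya and Topcu [7] obtain the rate $T^{-1/4}$ for a binary-action receiver with an unknown private signal. They assume a known utility, a known prior, and regularity conditions.

These works use the exact benchmark. To our knowledge, no polynomial bound was known for several arbitrary unknown types under action feedback, even with two actions and i.i.d. arrivals.

Our benchmark is related to Selten's trembles [8], smoothed regret [9], and robustness to approximate best responses [10]. The geometric proof uses the Varchenko–Gelfand filtration [11], the polarized cones of Lawrence and Varchenko [12], and the usual wall-crossing argument for them (see [13]). Random one-dimensional projections or restrictions handle unseparated components in [14, 15]. Learning over pairs of a model and a policy appears in [16], and exponential weights for skew-symmetric games in [17].

## 2 Preliminaries

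There are $d\ge2$ states $\Theta$ with prior $\mu$, $m\ge2$ actions $\mathcal A$, and at most $n$ types. In state $\theta$, action $a$ gives $u^k_\theta(a)\in[0,1]$ to a receiver of type $k$ and $u^{\mathsf s}_\theta(a)\in[0,1]$ to the sender. A signaling scheme is a map $\phi:\Theta\to\Delta_{\mathcal S}$. Here $\mathcal S$ is any finite set of at least two signals, some of which may be unused. We write $r:=m-1$.

### 2.1 Working in the space of slices

Following [5], the *slice* of a signal $s$ is the vector $x=(\phi_\theta(s))_{\theta}$. A scheme is a family of nonnegative slices summing to $\mathbf 1$. Type $k$ plays

$$b^k(x)\in\arg\max_a\sum_\theta\mu_\theta x_\theta u^k_\theta(a),$$

breaking ties for the sender and then by index. This action is unchanged when $x$ is rescaled. Define

$$g_{k,\theta}(x):=u^{\mathsf s}_\theta(b^k(x)),\qquad u^{\mathsf s}(x,k):=\sum_\theta\mu_\theta x_\theta\, g_{k,\theta}(x).$$

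The sender's expected utility $u^{\mathsf s}(\phi,k)$ is the sum of $u^{\mathsf s}(x,k)$ over the slices of $\phi$.

We identify a hyperplane with a nonconstant affine function $h$ defining it, and put $\chi_h:=\operatorname{sign}h$. For a list $\mathcal H$ of hyperplanes, $V_j(\mathcal H)$ is the space of polynomials of degree at most $j$ in $(\chi_h)_{h\in\mathcal H}$.

For almost every $x>0$, a type's preference between two actions is decided by one hyperplane through the origin. Its normal is the first nonzero vector among the $\mu$-weighted difference of the receiver's payoffs, that of the sender's payoffs, and $\pm\mathbf 1$. An action is played when it wins $r$ comparisons. Hence, up to null sets,

$$g_{k,\theta}\in V_r(\mathcal H^\star)\quad\text{for all }k,\theta,$$

where $\mathcal H^\star$ is an unknown list of $n\binom m2$ hyperplanes.

### 2.2 Example

A prosecutor meets two equally frequent types of judge. The first convicts when the posterior probability of guilt is at least $c-w$, and the second when it is at most $c+w$. Inside the window $[c-w,c+w]$ both convict. Outside it, the verdict is a fair coin that reveals nothing about $c$.

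A narrow window cannot be found, but a scheme that uses it also fails under small trembles. In one dimension, a grid finds every wide window. In $d$ dimensions such a grid has exponential size, and this is the difficulty we must overcome.

## 3 The framework with unknown types

An adversary fixes $\mu$, all utilities, and a sequence of types $k^1,\dots,k^T$. At round $t$, the sender commits to $\phi^t$, observes $\theta^t\sim\mu$, and sends a signal. Type $k^t$ best responds with $a^t$, and the sender observes her payoff $u^{\mathsf s}_{\theta^t}(a^t)$. For $\varepsilon\in[0,1]$, let

$$OPT_\varepsilon:=\sup_\phi\inf_\psi\frac1T\sum_{t=1}^T u^{\mathsf s}\big((1-\varepsilon)\phi+\varepsilon\psi,\,k^t\big),\qquad R^T_\varepsilon:=OPT_\varepsilon-\frac1T\sum_{t=1}^T\mathbb E\,u^{\mathsf s}(\phi^t,k^t).$$

The *tremble* $\psi$ ranges over schemes with the same signal set as $\phi$. Thus $R^T_0$ is the regret of [2], and $R_\varepsilon^T\le R_0^T$.

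## 4 Hardness of learning with unknown types

The results of this section hold even if the sender knows $\mu$ and $u^{\mathsf s}$ and observes the actions. They are proved in Appendix A.

**Theorem 1.** *In each case below, every algorithm has an instance and a sequence of types with the stated regret.*

1. *If $n=m=d=2$ and $0<\varepsilon\le1/(100T)$, then $R^T_0\ge R^T_\varepsilon\ge1/8$.*
2. *Let $n=1$, $m\ge3$, $d=br$ for an integer $b\ge16$, and $\varepsilon=1/(b+1)$. If $T\le(b/4)^{r/2}/(4b)$, then $R^T_\varepsilon\ge1/(4b)$.*
3. *Let $n=T$, $m=2$, $d$ be even, and $\varepsilon=1/(96d^{3/2})$. If $T\le(10/7)^{d/2}/100$, then $R^T_\varepsilon\ge2\varepsilon$.*

Parts 1 and 2 adapt obstructions found in [6] and [5], respectively. Part 3 shows that trembles alone do not remove the curse of dimensionality. The next result shows that the rate $T^{-1/2}$ of [3] requires knowing the types.

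**Theorem 2.** *Let $m=2$ and $\varepsilon=1/20$. For every $T\ge2$ and every algorithm, there is an instance with $n,d=O(\log T)$ and a sequence of types such that $R^T_\varepsilon=\Omega(T^{-1/3}/\log T)$.*

In particular, no bound $\mathrm{poly}(n,d,1/\varepsilon)\,T^{-c}$ is possible with $c>1/3$.

## 5 Exploring without knowing the types

Fix $\varepsilon\in(0,1]$. Let $\tau:=\varepsilon/(3d)$ and $\mathcal Z:=\{z\ge0:\|z\|_1\le1\}$. For $z\in\mathcal Z$, let $Q_z$ be the uniform distribution on $z+\tau[1,2]^d$. Call a distribution *$\sigma$-smooth* if it is a mixture of uniform distributions on axis-parallel cubes in $[0,3]^d$ of side at least $\sigma$.

Exponentially many of the $Q_z$ have disjoint supports. Nevertheless, one distribution controls all of them on $V_r(\mathcal H)$, whatever $\mathcal H$ is.

**Theorem 3.** *For every $N\ge2$ there are $\sigma\le\tau$ and $C\ge1$, with $1/\sigma=(dN^r/\tau)^{O(1)}$ and $C=(dN^r/\tau)^{O(r^2)}$, and an explicit $\sigma$-smooth distribution $P$ on $\{x\ge\frac\tau2\mathbf 1,\ \|x\|_1\le3\}$ such that*

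$$\int|g|\,dQ_z\le C\int|g|\,dP$$

*for every list $\mathcal H$ of at most $N$ hyperplanes, every $g\in V_r(\mathcal H)$, and every $z\in\mathcal Z$.*

The distribution $P$ is a sparse random point plus small dense noise. The hyperplanes may coincide or nearly coincide, so the terms of $g$ may cancel at any scale. The proof is in Appendix B.

We next express the benchmark through the $Q_z$. A *plan* is a tuple $\pi=(p_l,z^l)_{l=0}^{d+1}$ in which $p_0=1$, $(p_l)_{l\ge1}$ is a probability vector, $z^l\in\mathcal Z$, and

$$d\sum_lp_lz^l=(1-\varepsilon)\mathbf 1.$$

To *execute* $\pi$, draw $y^0$ uniformly from $[1,2]^d$, put $y^l:=3\cdot\mathbf 1-y^0$ for $l\ge1$, and commit to the slices $dp_l(z^l+\tau y^l)$. These sum to $\mathbf 1$. The expected utility is

$$u^{\mathsf s}(\pi,k)=d\sum_lp_l\int u^{\mathsf s}(x,k)\,dQ_{z^l}=\sum_\theta\mu_\theta\int g_{k,\theta}\,d\nu_{\pi,\theta},\tag{1}$$

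where $\nu_{\pi,\theta}(dx):=d\sum_lp_l\,x_\theta\,Q_{z^l}(dx)$. Since $d\sum_lp_l(z^l_\theta+2\tau)\le2$, the measure $\nu_{\pi,\theta}$ is at most twice a mixture of the $Q_{z^l}$.

**Lemma 1.** $\sup_\pi\frac1T\sum_tu^{\mathsf s}(\pi,k^t)\ge OPT_\varepsilon$.

*Proof.* Let $\phi$ have slices $x^0,\dots,x^J$. Put $p_0=1$, and let $(p_l)_{l\ge1}$ be the probability vector proportional to $\|x^l\|_1$ (uniform if these all vanish). Put $z^l=(1-\varepsilon)x^l/(dp_l)\in\mathcal Z$, with $0/0=0$. Then

$$dp_l(z^l+\tau y^l)=(1-\varepsilon)x^l+\varepsilon p_ly^l/3,$$

so every realization is $\phi$ under some tremble. The expected payoff is therefore at least the infimum over trembles.

For fixed $z^l$, this payoff is linear in $(p_l)_{l\ge1}\ge0$, which is subject to $d+1$ equations. An optimal vertex has at most $d+1$ nonzero entries and gives a plan. $\square$

**Lemma 2.** *For every list $\mathcal H$ of at most $N$ hyperplanes, plan $\pi$, and state $\theta$, there is a function $w$ with $|w|\le2C$ such that $\int gw\,dP=\int g\,d\nu_{\pi,\theta}$ for all $g\in V_r(\mathcal H)$.*

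*Proof.* By Theorem 3, the right side is a functional of norm at most $2C$ on the subspace $V_r(\mathcal H)$ of $L^1(P)$. Apply Hahn–Banach and $(L^1)^*=L^\infty$. $\square$

By averaging, $w$ may be taken constant on the cells of $\mathcal H$, so it solves a finite linear program.

## 6 Partial information feedback setting

Lemma 2 gives unbiased estimators only for a list containing the true hyperplanes. A wrong list can make a bad plan look good. We therefore compare candidates in pairs, using the *union* of their lists. Every comparison involving the correct candidate is then accurate, however wrong its opponent is.

Apply Theorem 3 with $N=nm^2$, and let $1/\beta:=\lceil12Cm^2d^2T/\sigma\rceil$. An *expert* $i$ is a pair $(\mathcal H_i,\pi_i)$, where:

- $\mathcal H_i$ is a list of $n\binom m2$ hyperplanes through the origin, with normals in $\beta\mathbb Z^d$ of maximum norm one;
- $\pi_i$ belongs to a fixed net that contains one plan from each grid cube of side $\beta$ meeting the set of plans.

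The logarithm of the number of experts is $H=O((nm^2d+d^2)\log(1/\beta))$. Let $w^\theta_{ij}$ be given by Lemma 2 for $\mathcal H_i\cup\mathcal H_j$, $\pi_i$, and $\theta$.

---
**Algorithm 1** PERSUASION WITH UNKNOWN TYPES

Set $\gamma=\min\{1,(96C^2H/(\tau T))^{1/3}\}$ and $\eta=\gamma^2\tau/(96C^2)$. Let $q^1$ be uniform over the experts. For $t=1,\dots,T$:

1. Draw $x^t\sim P$ and set $Z^t=0$.
2. With probability $1-\gamma$, draw $i\sim q^t$ and execute $\pi_i$.
3. Otherwise, commit to the slices $x^t/3$ and $\mathbf 1-x^t/3$. If the first signal is sent, set $Z^t=3u^{\mathsf s}_{\theta^t}(a^t)/(\gamma x^t_{\theta^t})$.
4. For each expert $i$, set $G^t_i=Z^t\sum_jq^t_j\big(w^{\theta^t}_{ij}(x^t)-w^{\theta^t}_{ji}(x^t)\big)$.
5. Set $q^{t+1}_i\propto q^t_i\exp(\eta G^t_i)$.
---

The following results are proved in Appendix C.

**Theorem 4.** *For every $T\ge2$, $\varepsilon\in(0,1]$, instance, and sequence of types, Algorithm 1 satisfies*

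$$R^T_\varepsilon\le(nm)^{O(m^3)}\,(d/\varepsilon)^{O(m^2)}\,(\log T/T)^{1/3}.$$

The obstruction to exact no-regret in Theorem 1 disappears under smoothed analysis [18]. In a *$\zeta$-perturbed instance*, the adversary fixes $\mu$, $u^{\mathsf s}$, the sequence $k^1,\dots,k^T$, and an interval of length $\zeta$ in $[0,1]$ for each entry $u^k_\theta(a)$. Each entry is then drawn once, independently and uniformly, from its interval.

**Theorem 5.** *There is an absolute constant $c>0$ such that Algorithm 1 with $\varepsilon=T^{-c/m^2}$ satisfies, on every $\zeta$-perturbed instance,*

$$\mathbb E\,R^T_0\le\zeta^{-1}(nmd)^{O(m^3)}\,T^{-\Omega(1/m^2)}.$$

Let $OPT^{(\delta)}$ be the best average payoff of a fixed scheme when each receiver plays the $\delta$-best response that is worst for the sender, as in [10].

**Corollary 1.** *For every instance and $\delta\in(0,1]$, the algorithm of Theorem 5 has regret at most $\delta^{-1}(nmd)^{O(m^3)}T^{-\Omega(1/m^2)}$ against $OPT^{(\delta)}$.*

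**Corollary 2.** *Theorems 4 and 5 also hold in Stackelberg games with $d$ leader actions, $m$ follower actions, and $n$ unknown follower types. Here $\phi$ and $\psi$ are mixed strategies, and the leader observes only her realized action and payoff.*

## 7 Discussion and future works

For a fixed number of actions, persuasion can be learned at polynomial cost without the list of types. Three gaps remain. The exponent in Theorem 4 is $O(m^3)$, whereas the lower bound is $\Omega(m)$. We do not know the optimal rate in Theorem 5. Finally, Algorithm 1 takes exponential time, as do the algorithms of [2], and it would be useful to implement it with an offline optimization oracle.

## A Proofs omitted from Section 4

The prior is uniform, so the posterior $\xi$ is the normalized slice. The sender gets 1 from one action, called *accept*, and 0 from the others. When $m=2$, any closed halfspace of posteriors is the acceptance set of some type.

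We draw the types i.i.d., and averaging then yields a fixed sequence. We bound $\mathbb E\,OPT_\varepsilon$ from below by fixing a scheme and letting the tremble depend on the type. We write $\xi^t$ for the realized posterior. We use Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le\frac{16}3(p-q)^2$ for $q\in[\frac14,\frac34]$.

*Proof of Theorem 1.*

**Part 1.** Use Section 2.2 with $w=2\varepsilon$ and $c\in(\frac34+5\varepsilon\mathbb Z)\cap[\frac34,1]$. This gives at least $1/(20\varepsilon)$ disjoint windows.

Take the slices $(c,1-c)$ and $(1-c,c)$. A tremble moves each posterior by at most $2\varepsilon$. So the first type accepts the first signal, the second type accepts both, and $\mathbb E\,OPT_\varepsilon\ge(3-\varepsilon)/4$.

Run the algorithm against fair coins. Some window is hit with probability at most $20\varepsilon T\le1/5$. For that window, the real interaction agrees with this run until the first hit. The algorithm therefore earns at most $\frac12+\frac1{10}$.

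**Part 2.** Split $\Theta$ into blocks $B_1,\dots,B_r$ of size $b$, and let $S$ contain one uniformly random state $\theta_i$ from each. Action $i\in[r]$ pays the receiver $\mathbb 1\{\theta\in B_i\}$, and accepting pays $\frac2r\mathbb 1\{\theta\in S\}$.

Fix $\xi$. Acceptance means $\sum_iX_i\ge r/2$, where the variables $X_i=\xi_{\theta_i}/\max_j\xi(B_j)\in[0,1]$ are independent with means at most $1/b$. Since $\mathbb E\,b^{X_i}\le2$, this has probability at most $(4/b)^{r/2}$. Coupling with a receiver who cannot accept shows that the algorithm earns at most $T(4/b)^{r/2}\le1/(4b)$.

After a tremble, the slice $\mathbf 1_S$ has mass at least $r(1-\varepsilon)$ on $S$ and at most $1-\varepsilon+b\varepsilon=2(1-\varepsilon)$ on each block. It is accepted, so $OPT_\varepsilon\ge1/(2b)$.

**Part 3.** Pair the states, and let $S$ contain one random state from each pair. Let $\xi_S$ be uniform on $S$, and put $f_S(\xi)=\exp(-d^2\|\xi-\xi_S\|_2^2/2)$. In each pair, one of the two choices contributes a factor at most $1/e$. Hence $\mathbb E_Sf_S(\xi)\le0.7^{d/2}$ for every $\xi$.

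We represent $f_S$ by halfspaces, as in [19]. Let $\omega$ be a standard Gaussian vector, $s=\langle\omega,\xi-\xi_S\rangle$, and $A=2\|\omega\|_\infty$. Then $f_S(\xi)=\mathbb E\cos(d\cdot s)$, and

$$\cos(d\cdot s)=\cos(d\cdot A)-\frac d2\int_{-A}^A\sin(d\cdot v)\operatorname{sign}(s-v)\,\mathrm dv.$$

So $f_S$ is a signed mixture of signs of affine functions, of total mass at most $M:=3d^{3/2}$. Divide the weights by $M$, reverse the halfspaces with negative weight, and split the unused probability equally between always and never accepting. The resulting random type accepts with probability $\frac12+f_S(\xi)/(2M)$.

Consider the scheme that reveals whether $\theta\in S$. A tremble moves each posterior by at most $8\varepsilon$ in $\ell_1$. At each signal, the types whose action can change have probability at most $8\varepsilon d\,\mathbb E\|\omega\|_\infty/M\le3\varepsilon$. Thus

$$\mathbb E\,OPT_\varepsilon\ge\tfrac12+\tfrac1{4M}-4\varepsilon=\tfrac12+\tfrac1{8M}.$$

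Against fair coins, some $S$ has $\mathbb E\sum_tf_S(\xi^t)\le1/100$. This also bounds the KL divergence from that run to the real one. By Pinsker's inequality, the real expected average of $f_S(\xi^t)$ is below $1/8$. The regret is at least $1/(16M)=2\varepsilon$. $\square$

*Proof of Theorem 2.* Let $d$ be the least even integer with $d\ge16\ln(10T^{1/3})$. Let $\Delta=T^{-1/3}/4$, and choose $S$ from pairs as above. Instance $S$ has the following types.

| Probability | Accepts |
|---|---|
| $1/4$ | always |
| $1/(4d)$ for each $\theta$ | if $\xi_\theta\le2/d$ |
| $\Delta$ | if $\xi(S)\ge3/4$ |
| $1/2-\Delta$ | never |

In the *null instance*, the type of probability $\Delta$ never accepts. Call $\xi$ *safe* if $\|\xi\|_\infty\le2/d$.

Take the slice equal to $7/8$ on $S$ and $1/8$ elsewhere, together with its complement. After any tremble, both posteriors are safe. The first has $\xi(S)>3/4$ and probability at least $0.475$. Hence $\mathbb E\,OPT_\varepsilon$ is at least $\frac12$ in the null instance and at least $\frac12+0.475\Delta$ in instance $S$.

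Suppose that the expected number of unsafe $\xi^t$ in the null instance is at least $T^{2/3}/10$. Then the regret there is at least $T^{-1/3}/(40d)$, and we are done.

Otherwise, let $N_S$ count the rounds with $\xi^t(S)\ge3/4$. For safe $\xi$, Hoeffding's inequality gives $\Pr_S[\xi(S)\ge3/4]\le e^{-d/16}$. So some $S$ has $\mathbb E_{\rm null}N_S\le T^{2/3}/5$. The KL divergence between the two interactions is at most $\frac{16}3\Delta^2T^{2/3}/5=\frac1{15}$. Pinsker's inequality gives $\mathbb E N_S\le0.39\,T$ in instance $S$, where the regret is therefore at least $0.085\Delta$. $\square$

## B Proof of Theorem 3

### B.1 The distribution $P$

Set

$$\alpha=\frac\tau{2r+2},\quad\rho=\frac\alpha{2r},\quad\Lambda=4rdN^r,\quad\sigma=\frac\rho{8\Lambda},\quad\delta=\frac\rho{4N^r},$$

$$\Gamma=\frac{13d(N+r)N^{2r}}\sigma,\qquad\kappa=\frac\delta{2\Gamma N^r},\qquad R=\Gamma+\frac{4r\Lambda}\kappa.$$

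These numbers and their reciprocals are all at most $(dN^r/\tau)^{O(1)}$. For $0\le j\le r+1$, define the nested simplices

$$K_j=\{x:\ x\ge(\tau-j\alpha)\mathbf 1,\ \|x\|_1\le2+jd\alpha\}.$$

Every $Q_z$ is supported in $K_0$, and $K_{r+1}\subseteq\{x\ge\frac\tau2\mathbf 1,\ \|x\|_1\le3\}$.

Let $\mathcal G_j$ consist of the points of $K_j$ of the form $(\tau-j\alpha)\mathbf 1+\sigma v$, where $v$ is an integer vector with at most $j+1$ nonzero entries. Then $|\mathcal G_j|\le(4d/\sigma)^{j+1}$. Let $P_j$ be the law of

$$p+\sigma Y+Us,$$

where $p\in\mathcal G_j$, $Y\in[-1,1]^d$, $U\in[-1,1]^{d\times j}$ and $s\in[-\rho,\rho]^j$ are independent and uniform. It is $\sigma$-smooth and supported in $K_{j+1}$. Let $P$ be the average of $P_0,\dots,P_r$.

Write $\|g\|_\nu=\int|g|\,d\nu$. For a fixed polynomial in the signs, both sides of Theorem 3 are continuous in the hyperplanes, by dominated convergence. We may therefore assume *general position*: any $d$ or fewer normals are independent, and no $d+1$ hyperplanes meet. No constant below depends on this perturbation.

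**Lemma 3.** *There is $C_0=(dN^r/\tau)^{O(r)}$ with the following property. For every $1\le j\le r$ and $g\in V_j(\mathcal H)$, some $g'\in V_{j-1}(\mathcal H)$ satisfies $\|g-g'\|_\nu\le C_0\|g\|_{P_j}$ for all $\sigma$-smooth $\nu$ supported in $K_j$.*

*Proof of Theorem 3.* Apply the lemma repeatedly to obtain $g=g_r,\dots,g_0$, and put $E_j=\sum_{i\le j}\|g_j\|_{P_i}$. For $i<j$, $P_i$ is supported in $K_j$. Hence $E_{j-1}\le(1+rC_0)E_j$. Since $g_0$ is constant,

$$\|g\|_{Q_z}\le E_0+C_0\sum_{j=1}^rE_j\le(r+1)(1+rC_0)^{r+1}\|g\|_P.\qquad\square$$

### B.2 Proof of Lemma 3

Write $g=\sum_{|I|\le j}c_I\chi_I$, where $\chi_I=\prod_{h\in I}\chi_h$. From now on, $I$ and $J$ denote $j$-element subsets of $\mathcal H$, and $L_I$ is the intersection of the hyperplanes in $I$. Identities between functions are understood off the hyperplanes.

We read the top coefficients of $g$ on $j$-dimensional sections. We then regroup them by chambers of those sections, in a way that preserves their cancellations.

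**Step 1: flats that miss $K_j$.** Suppose $L_I\cap K_j=\emptyset$. The image of $K_j$ under $(h)_{h\in I}$ is convex and avoids $0$, so it avoids an open orthant. Thus $\prod_{h\in I}(1\pm\chi_h)=0$ on $K_j$ for some choice of signs. Expanding shows that $\chi_I$ agrees on $K_j$ with an element of $V_{j-1}(\mathcal H)$.

This proves the lemma if $j>d$. The case $j>|\mathcal H|$ is trivial, so assume $j\le\min\{d,|\mathcal H|\}$.

**Step 2: choosing sections.** Draw $U$ and $Y$ as in $P_j$. Let $\ell_h$ be the linear part of $s\mapsto h(x+Us)$. Let $\mathcal L$ consist of these forms and the coordinates of $\mathbb R^j$. Almost surely, for each $I$ and $x$ there is a unique $v_I(x)\in\mathbb R^j$ with $x+Uv_I(x)\in L_I$. The map $v_I$ is affine.

Join $I$ and $J$ if $\|v_I-v_J\|_\infty\le\delta$ throughout $[0,3]^d$. A *cluster* is a connected component $B$ of this graph that contains some $I$ with $L_I\cap K_j\ne\emptyset$.

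A vertex of such an $L_I\cap K_j$ has at most $j+1$ coordinates above $\tau-j\alpha$. Rounding it down gives $p_B\in\mathcal G_j$ within $\ell_\infty$-distance $\sigma$ of $L_I$. Choose $p_B$ without reference to $Y$, and put $x_B=p_B+\sigma Y$.

Each of the following properties fails with probability at most $1/4$.

- **(a)** Every $v_I$ is $\Lambda$-Lipschitz in the maximum norm.
- **(b)** For every cluster $B$, every $I\in B$, every $J$, every $\ell\in\mathcal L$, and every $x\in[0,3]^d$,
$$|\ell(v_I(x)-v_J(x))|\le\Gamma\,|\ell(v_I(x_B)-v_J(x_B))|.$$
- **(c)** $\sum_{p\in\mathcal G_j}\int_{[-\rho,\rho]^j}|g(p+\sigma Y+Us)|\,ds\le4|\mathcal G_j|\,\|g\|_{P_j}$.

For (a), let $A$ have orthonormal rows spanning the normals of $I$. The linear part of $v_I$ is $-(AU)^{-1}A$. The Euclidean norm of row $i$ of $(AU)^{-1}$ is the reciprocal of the distance from column $i$ of $AU$ to the span of the other columns. This distance equals $|\langle e,U_i\rangle|$ for a unit vector $e\in\mathbb R^d$ independent of the column $U_i$. As $\|e\|_\infty\ge d^{-1/2}$, it is below $\sqrt d/\Lambda$ with probability at most $d/\Lambda$. A union bound over at most $rN^r$ pairs $(I,i)$ proves the claim.

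For (b), condition on $U$. Let $\psi=\ell(v_I-v_J)$ have gradient $b\neq0$, the constant case being trivial. Put $a=1/(4(N+r)N^{2r})$. Except with probability $a$, we have $|\psi(x_B)|\ge a\sigma\|b\|_\infty$. In that case

$$|\psi(x)|\le|\psi(x_B)|+3d\|b\|_\infty\le\Gamma|\psi(x_B)|.$$

Take a union bound over $(I,J,\ell)$.

Property (c) follows from Markov's inequality.

Fix $U$ and $Y$ satisfying (a)–(c). We also require that no $j+1$ hyperplanes meet on any section $x_B+U\mathbb R^j$, which holds almost surely. Some $I\in B$ has $\|v_I(x_B)\|_\infty\le2\sigma\Lambda=\rho/4$, and $N^r\delta=\rho/4$. Consequently, for every $I\in B$,

$$\|v_I(x_B)\|_\infty\le\rho/2,\qquad\|v_I(x)\|_\infty\le4\Lambda\quad\text{on }[0,3]^d.\tag{2}$$

**Step 3: removing the top degree.** Let $(e_{I,h})_{h\in I}$ be the basis of $\mathbb R^j$ dual to $(\ell_h)_{h\in I}$. Up to scaling, there are at most $N^r$ such vectors. Call a linear form *generic* if it vanishes on none of them. By a random choice and a union bound, some form $\omega$ with coefficients in $[-1,1]$ satisfies $|\omega(e)|\ge\|e\|_\infty/(2N^r)$ for all these vectors $e$.

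For any generic $\omega'$, define

$$T_I^{\omega'}=\prod_{h\in I}\big(\chi_h+\operatorname{sign}\omega'(e_{I,h})\big).$$

Since $v_I(x)=-\sum_{h\in I}h(x)e_{I,h}$,

$$T^{\omega'}_I(x)\ne0\quad\Longrightarrow\quad\omega'(v_I(x))<0.\tag{3}$$

Put $f=\sum_B\sum_{I\in B}c_IT_I^\omega$. As $T^\omega_I-\chi_I\in V_{j-1}(\mathcal H)$, Step 1 shows that $g-f$ agrees on $K_j$ with some $g'\in V_{j-1}(\mathcal H)$. It remains to bound $\|f\|_\nu$.

Fix a cluster $B$. The functions $s\mapsto h(x_B+Us)$ divide $\mathbb R^j$ into closed chambers $D$. Write $g(D)$ and $\chi_I(D)$ for the values in the interior of $D$. Let $B(D)$ be the set of $I\in B$ for which $v_I(x_B)$ is a vertex of $D$.

Exactly $2^j$ chambers meet at $v_I(x_B)$. The signs in $I$ take all possible values on them, while the other signs are constant. Since $g$ has degree at most $j$,

$$c_I=2^{-j}\sum_{D:\,I\in B(D)}\chi_I(D)\,g(D).$$

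Therefore

$$\sum_{I\in B}c_IT^\omega_I=\sum_Dg(D)\,\Phi^\omega_D,\qquad\text{where }\ \Phi_D^{\omega'}:=2^{-j}\sum_{I\in B(D)}\chi_I(D)\,T_I^{\omega'}.\tag{4}$$

Each $\Phi_D^\omega$ is a function on all of $\mathbb R^d$, and $|\Phi^\omega_D|\le|B|$. The next three steps show that its support is small whenever $D$ is small.

**Step 4: a norm adapted to a chamber.** Fix $D$ with $B(D)\neq\emptyset$, and put $D'=D\cap[-\rho,\rho]^j$. By (2), $D'$ has nonempty interior. Define the symmetric convex body

$$W=\{v:\ |\ell(v)|\le\max_{D'}\ell-\min_{D'}\ell\ \text{ for all }\ell\in\mathcal L\}\supseteq D'-D'.$$

We use the classical Minkowski–Radon inequality: the centroid of a convex body in $\mathbb R^j$ lies at distance at least $1/(j+1)$ times the corresponding width from each supporting hyperplane. All facet normals of $D'$ lie in $\pm\mathcal L$. So a translate of $W/(j+1)$ lies in $D'$, and

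$$\operatorname{vol}W\le(j+1)^j\operatorname{vol}D'.\tag{5}$$

Let $\|\cdot\|_W$ be the norm with unit ball $W$, and $\|\cdot\|_*$ its dual. By (2) and (b),

$$\|v_I(x)-v_J(x)\|_W\le\Gamma\qquad\text{for }I,J\in B(D),\ x\in[0,3]^d.\tag{6}$$

**Step 5: $\Phi_D^{\omega'}=\Phi_D^\omega$ for every generic $\omega'$ with $\|\omega'-\omega\|_*<\kappa$.**

Call an edge of $D$ *cut* if it has exactly one endpoint indexed by $B(D)$. A cut edge is either unbounded or joins some $I\in B$ to some $J\notin B$. In the second case $I$ and $J$ are not joined in the graph, so (b) shows that its $\ell_\infty$-length exceeds $\delta/\Gamma$.

In both cases, by (2), its initial segment of length $\delta/\Gamma$ lies in $D'$. This segment is a vector $e\in W$ with $|\omega(e)|\ge\kappa$. So no form in the open ball $\|\omega'-\omega\|_*<\kappa$ vanishes on the direction of a cut edge.

Orient every $h$ to be positive inside $D$. This does not change $\chi_I(D)T_I^{\omega'}$, and it makes the $e_{I,h}$ point along the edges of $D$ leaving $v_I(x_B)$. Join $\omega$ to $\omega'$ within the ball by a path that crosses the walls $\{\omega'':\omega''(e_{I,h})=0\}$ one at a time.

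At a crossing, only the terms whose vertex has an edge in the annihilated direction can change. Each vertex has at most one such edge, and that edge is not cut. The affected vertices thus form disjoint pairs $I$ and $J=(I\setminus\{h\})\cup\{h'\}$ in $B(D)$, with $e_{I,h}$ and $e_{J,h'}$ pointing in opposite directions.

On the wall, $\omega''$ has a unique expansion $\sum_{q\in I\cap J}\lambda_q\ell_q$. Its coefficients satisfy $\lambda_q=\omega''(e_{I,q})=\omega''(e_{J,q})\ne0$. On both sides of the wall, therefore,

$$T_I+T_J=(\chi_h+\chi_{h'})\prod_{q\in I\cap J}(\chi_q+\operatorname{sign}\lambda_q).$$

So $\Phi_D$ does not change at any crossing.

**Step 6: the support of $\Phi^\omega_D$.** Fix $I_0\in B(D)$, and let $x\in[0,3]^d$ satisfy $\Phi_D^\omega(x)\ne0$. For each generic $\omega'$ in the ball, Step 5 and (3) give $I\in B(D)$ with $\omega'(v_I(x))<0$. By (2), $(\omega'-\omega)(v_I(x))\le4r\Lambda$. By (6),

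$$(\omega'-\omega)(v_{I_0}(x))\le4r\Lambda+\kappa\Gamma.$$

Generic forms are dense, so taking the supremum over $\omega'$ gives $v_{I_0}(x)\in RW$.

The linear part $M$ of $v_{I_0}$ satisfies $MU=-\mathrm{Id}$. By Cauchy–Binet, $M$ has a $j\times j$ minor of absolute value at least $1/(\binom dj\,j!)\ge d^{-j}$. Condition on the cube and on the coordinates outside this minor. It follows that $v_{I_0}(x)$ has density at most $(d/\sigma)^j$ under any $\sigma$-smooth $\nu$. Together with (5), this gives

$$\|\Phi_D^\omega\|_\nu\le|B|\,\big((j+1)dR/\sigma\big)^j\operatorname{vol}D'.$$

Finally, (c) gives $\sum_D|g(D)|\operatorname{vol}D'\le4|\mathcal G_j|\,\|g\|_{P_j}$ for each cluster, and $\sum_B|B|\le N^j$. By (4),

$$\|f\|_\nu\le4N^j\,\big((j+1)dR/\sigma\big)^j\,(4d/\sigma)^{j+1}\,\|g\|_{P_j}.\qquad\square$$

## C Proofs omitted from Section 6

*Proof of Theorem 4.* Assume $\gamma<1$, since otherwise the bound is trivial.

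**The reference expert.** On the support of any $Q_z$ we have $0\le u^{\mathsf s}(x,k)\le2$. If $\|z-z'\|_\infty\le\beta$, then $Q_z$ and $Q_{z'}$ are within total variation $d\beta/\tau$. By (1), moving a plan to the net changes its utility by at most $8d^2\beta/\tau\le1/T$. By Lemma 1, some plan in the net has average utility at least $OPT_\varepsilon-1/T$.

Normalize the normals of $\mathcal H^\star$ in the maximum norm and round them to $\beta\mathbb Z^d$. Let $i$ be the expert consisting of this list and that plan.

**Bias.** Rounding a normal $h$ changes its sign only where $|\langle h,x\rangle|\le3d\beta$. This set has probability at most $6d\beta/\sigma$ under any $\sigma$-smooth distribution.

Let $\tilde g_{k,\theta}(x)$ be the sender's payoff from the action that wins all its rounded comparisons, or $0$ if no action does. Then $\tilde g_{k,\theta}\in V_r(\mathcal H_i)$ takes values in $[0,1]$. It differs from $g_{k,\theta}$ with probability at most $3m^2d\beta/\sigma$.

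For every expert $j$, both $w^\theta_{ij}$ and $w^\theta_{ji}$ are exact on $\tilde g_{k,\theta}$. On $g_{k,\theta}$, each therefore has error at most $(2C+2)\cdot3m^2d\beta/\sigma\le1/T$.

Let $\mathbb E_t$ denote expectation given the past. In an exploration round with state $\theta$, the first signal is sent with probability $x^t_\theta/3$. So, for any bounded functions $w^\theta$,

$$\mathbb E_t\big[Z^tw^{\theta^t}(x^t)\big]=\sum_\theta\mu_\theta\int g_{k^t,\theta}\,w^\theta\,dP.$$

Using (1), we obtain

$$\mathbb E_tG^t_i\ge u^{\mathsf s}(\pi_i,k^t)-\sum_jq^t_j\,u^{\mathsf s}(\pi_j,k^t)-\frac2T.\tag{7}$$

**Exponential weights.** Antisymmetry gives $\sum_jq^t_jG^t_j=0$ for every realization. Moreover, $|G^t_j|\le4CZ^t$, $0\le Z^t\le6/(\gamma\tau)$, and $\mathbb E_tZ^t\le1$. Hence $\eta|G_j^t|\le1$ and $\mathbb E_t(G^t_j)^2\le96C^2/(\gamma\tau)$.

Applying $e^v\le1+v+v^2$, valid for $|v|\le1$, to the total weight yields

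$$\sum_tG^t_i\le\frac H\eta+\eta\sum_t\sum_jq^t_j(G^t_j)^2.$$

By the choice of $\gamma$ and $\eta$, the right side has expectation at most $2\gamma T$. Exploration costs at most a further $\gamma T$. With (7), this gives $R^T_\varepsilon\le3\gamma+3/T$. Substituting $C$, $\tau$ and $H$ completes the proof. $\square$

*Proof of Theorem 5.* We adapt the device, used for approximate incentives in contracts [20], of giving the agent a small share of the principal's payoff. Here it appears only in the analysis.

Write $OPT_\varepsilon(u)$ to show the dependence on the receivers' utilities. We claim that, for $\lambda>0$,

$$OPT_\varepsilon(u+\lambda u^{\mathsf s})\ge OPT_0(u)-\varepsilon-\varepsilon/\lambda.\tag{8}$$

Fix a type $k$. Let $U_a(x)=\sum_\theta\mu_\theta x_\theta u^k_\theta(a)$, and define $S_a(x)$ in the same way from $u^{\mathsf s}$. Let $x'=(1-\varepsilon)x+\varepsilon x''$ be a trembled slice. Put $b=b^k(x)$, and let $a$ maximize $U_a(x')+\lambda S_a(x')$. Then

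$$\lambda\big(S_a(x')-S_b(x')\big)\ge U_b(x')-U_a(x')\ge-\varepsilon\langle\mu,x''\rangle.$$

Thus $S_a(x')\ge(1-\varepsilon)S_b(x)-\frac\varepsilon\lambda\langle\mu,x''\rangle$. Summing over signals and averaging over rounds proves (8).

The laws of $u$ and $u+\lambda u^{\mathsf s}$ are within total variation $nmd\lambda/\zeta$, and $OPT_\varepsilon\in[0,1]$. Taking $\lambda=\sqrt\varepsilon$ gives

$$\mathbb E[OPT_0(u)-OPT_\varepsilon(u)]\le3nmd\sqrt\varepsilon/\zeta.$$

Now take $\varepsilon=T^{-c/m^2}$ with $c$ small enough. Theorem 4 gives $R_\varepsilon^T\le(nmd)^{O(m^3)}T^{-1/6}$. Adding the two bounds proves the theorem. $\square$

*Proof of Corollary 1.* In the same notation, let $a=b^k(x')$. For every action $b$,

$$(1-\varepsilon)\big(U_b(x)-U_a(x)\big)\le\varepsilon\langle\mu,x''\rangle.$$

So $a$ is a $\delta$-best response to the posterior of $x$, unless $(1-\varepsilon)\langle\mu,x\rangle<\varepsilon\langle\mu,x''\rangle/\delta$. Over the exceptional signals, the quantities $(1-\varepsilon)\langle\mu,x\rangle$ sum to at most $\varepsilon/\delta$. Hence $OPT_\varepsilon\ge OPT^{(\delta)}-\varepsilon-\varepsilon/\delta$, and Theorem 4 applies. $\square$

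*Proof of Corollary 2.* Let $\theta$ index the leader's actions. A plan is now a point $z\in\Delta_\Theta$, executed by drawing $x\sim Q_z$ and committing to $x/\|x\|_1$. This is $z$ under a tremble, because $2d\tau\le\varepsilon$, so Lemma 1 holds. The plan's utility is $\sum_\theta\int g_{k,\theta}\,d\nu_{z,\theta}$ with $\nu_{z,\theta}=(x_\theta/\|x\|_1)Q_z\le Q_z$, so Lemma 2 holds.

To explore, commit to $x^t/\|x^t\|_1$, let $\theta^t$ be the realized action, and set $Z^t=\|x^t\|_1u^{\mathsf s}_{\theta^t}(a^t)/(\gamma x^t_{\theta^t})$. Then (7) holds, $Z^t\le6/(\gamma\tau)$, and $\mathbb E_tZ^t\le d$. The proof of Theorem 4 applies with $96d$ in place of $96$. The proof of Theorem 5 applies with $\mu$ replaced by $\mathbf 1$. $\square$
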